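# On-Policy SPIM: Schrödinger Bridges Trained on Their Own Particles Depend on the Normalizing Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating stochastic optimal control (SOC) computes a Schrödinger bridge from two endpoint energies, and the exact iteration is insensitive to their normalizing constants $Z_0,Z_1$. Without endpoint samples, the natural training states are particles that the solver transports itself. We determine what happens on finite state spaces when values are updated only at these particles. For every positive kernel, bank size and initialization there is a dichotomy. If $Z_0=Z_1$, the iteration converges geometrically to the bridge. If $Z_0>Z_1$, the source states that remain in use almost surely form a minimal set of source probability greater than $Z_1/Z_0$. The collapse occurs even from the exact bridge. For well-conditioned problems on $m$ states and banks of size $O(m)$, it takes a number of sweeps independent of $m$. Avoiding it over polynomially many rounds requires order $m\log m$ particles. For sparse kernels and generic weights, a single particle either learns the bridge or localizes on a minimal violator of Hall's condition. Centering the updates removes the dependence on the constants, and then two particles suffice.

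## 1 Introduction

Schrödinger Potential Iteration Matching (SPIM) (Anonymous, 2027) alternates a forward and a reverse SOC problem, each of which passes a boundary value to the other. It can be run from energies alone for two reasons. Unknown normalizing constants only shift the values. Training states can come from *dynamic particle banks*, which the current controls carry between the endpoints.

These two facts are justified separately. The convergence theorem for SPIM updates every state, and its sampling theorem freezes the optimal controls. In training, the particles decide which values are updated, while the values decide where the particles go. **Are the normalizing constants still irrelevant once this loop is closed?**

We study the loop with exact SOC solves and tabulated values, and call it **on-policy SPIM**. The answer is no. A constant in an energy now reaches only the visited states, so it changes their weight relative to the others. The process responds by discarding states from the heavier endpoint until the two unnormalized masses nearly agree.

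We prove three results.

- **Convergence.** With equal constants, one particle finds the bridge without added exploration. A centered update does so for arbitrary constants with two particles (Theorem 3.1).
- **Localization.** With unequal constants, we identify exactly which sets of states can survive (Theorem 3.2). Shifting one energy by $a$ from the balanced case erases all but a fraction $e^{-|a|}$ of one endpoint law, up to one atom.
- **Speed.** We bound the time to collapse uniformly in the number of states, and locate the critical bank size (Theorem 3.4).

## 2 Background and Related Work

### 2.1 Generalized Schrödinger Bridges on Finite Spaces

Let $\mathcal X_0,\mathcal X_1$ be finite sets of source and target states. Write $\mathcal X$ for their disjoint union and $d=|\mathcal X|$. The endpoint energies define

$$w=e^{-E_i}\ \text{ on }\mathcal X_i,\qquad Z_i=w(\mathcal X_i),\qquad \mu_i=w/Z_i\ \text{ on }\mathcal X_i .$$

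A reference law $\mathsf R$ with endpoint marginals $r_0,r_T>0$ and an accumulated running cost $\mathcal C$ enter only through

$$k(x,y)=k(y,x)=\frac{\mathbb E_{\mathsf R}[e^{-\mathcal C};\,X_0=x,\ X_T=y]}{r_0(x)\,r_T(y)} .$$

Pairs with $k(x,y)>0$ are called *edges*. We assume that this bipartite graph is connected. The setting of SPIM is $k>0$. We write $\pi^\star$ for the endpoint coupling of the bridge.

### 2.2 Boundary Values and SOC Solves

A *table* $V:\mathcal X\to\mathbb R$ stores both boundary values. It defines edge masses, *loads* and a total mass:

$$P_V(x,y)=w(x)w(y)k(x,y)e^{V(x)+V(y)},\qquad \ell_V(z)=\sum_{z'}P_V(z,z'),\qquad M_V=\ell_V(\mathcal X_0).$$

Here $z'$ ranges over the side opposite to $z$. The exact SOC solve started at $z$ returns

$$\mathsf SV(z)=-\log\sum_{z'}k(z,z')w(z')e^{V(z')}=V(z)+\log\frac{w(z)}{\ell_V(z)}. \tag{1}$$

Its optimal rollout ends at $z'$ with probability $P_V(z,z')/\ell_V(z)$. Applying (1) to all of $\mathcal X_0$ and then to all of $\mathcal X_1$ is one round of exact SPIM, that is, of Sinkhorn's iteration.

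### 2.3 Related Work

**Full iterations.** For positive kernels the exact iteration contracts in Hilbert's metric, whatever the constants (Chen et al., 2016). Its limits on infeasible problems are described by Gietl & Reffel (2013), Aas (2014) and Baradat & Ventre (2022). Hayashi et al. (2022) extract violators of Hall's condition from the iterates, including one of maximum violation. This is the closest result to Theorem 3.2. Their iteration is deterministic and updates every state. Ours selects an inclusion-minimal violator at random and abandons the rest of the graph.

**Partial updates and Sinkhorn chains.** Greedy and stochastic variants assume equal masses and choose among all coordinates (Altschuler et al., 2017; Abid & Gower, 2018). We use the standard dual-ascent identity from these analyses. Deb et al. (2023) and Akyildiz et al. (2025) study Markov chains driven by successive Sinkhorn kernels, but those chains do not act back on the iteration. To our knowledge, the closed loop has not been analyzed.

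**On-policy learning and reinforcement.** Updating values only along simulated trajectories is the idea of real-time dynamic programming (Barto et al., 1995). Tamogashev & Whitammer (2026) use off-policy training because on-policy bridges may fail to discover modes. The failure proved here loses states that were already represented correctly. Our centering adapts the idea of log-variance losses (Nüsken & Richter, 2021). Localization is familiar from reinforced random walks (Pemantle & Volkov, 1999; Tarrès, 2004), as is the strategy of finding repeated chances to become trapped. Minimal Hall violators also drive the ascending auction of Demange et al. (1986).

## 3 On-Policy SPIM

### 3.1 Updates on a Dynamic Bank

Fix any table $V^0$ and any bank $B_0\in\mathcal X_0^N$. Step $n=0,1,\dots$ has two parts.

1. **Solve.** Set $V^{n+1}(z)=\mathsf SV^n(z)$ at each state occupied by $B_n$, and keep all other entries.
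2. **Transport.** Move the particles independently by their optimal rollouts. The result is $B_{n+1}$.

Write $P_n,\ell_n,M_n$ for the quantities attached to $V^n$. A step rescales the edges at each occupied state $z$ to total mass $w(z)$. A particle at $z$ then moves to $z'$ with probability $P_{n+1}(z,z')/w(z)$. Two steps form a round.

We call this the *plain* update, and use it unless stated otherwise. With $O$ the set of occupied states, the *centered* update is

$$V^{n+1}(z)=\mathsf SV^n(z)-\frac1{w(O)}\sum_{z'\in O}w(z')\,(\mathsf SV^n-V^n)(z'),\qquad z\in O. \tag{2}$$

**Theorem 3.1 (Convergence).** *Suppose that some coupling of $\mu_0,\mu_1$ is positive exactly on the edges, as is the case when $k>0$. Use either the plain update with $Z_0=Z_1$ and $N\ge1$, or the centered update with arbitrary $Z_0,Z_1$ and $N\ge2$. Then $P_n/M_n\to\pi^\star$ almost surely at a geometric rate. The laws of $B_{2n}$ and $B_{2n+1}$ converge to $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$.*

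### 3.2 Localization on Minimal Blockers

For a set $A$ contained in one side, let $\partial A$ be its set of neighbors. Call $A$ a *blocker* if $w(A)>w(\partial A)$. If $A$ is an inclusion-minimal blocker, call $A\cup\partial A$ a *trap*. A *tie* is a nonempty proper subset $W\subsetneq\mathcal X$ with $w(W\cap\mathcal X_0)=w(W\cap\mathcal X_1)$.

**Theorem 3.2 (Localization).** *Suppose that a blocker exists and that one of the following holds:*

- *(H1) $k>0$, with arbitrary weights and arbitrary $N\ge1$;*
- *(H2) there are no ties and $N=1$, on an arbitrary connected graph.*

*Then, almost surely, the states occupied infinitely often form a trap $A\cup\partial A$. Moreover $V^n\to+\infty$ on $A$ and $V^n\to-\infty$ on $\partial A$. Every trap occurs with positive probability, and a bank that starts in a trap has positive probability of never leaving it.*

If there are neither blockers nor ties, then $Z_0=Z_1$ and Hall's inequalities are strict for proper subsets, so Theorem 3.1 applies. The two theorems therefore cover all cases under (H1) or (H2).

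**Corollary 3.3 (Surviving mass).** *Let $k>0$ and $Z_0>Z_1$. Almost surely every target state is occupied infinitely often, and the set $A$ of source states occupied infinitely often satisfies*

$$\boxed{\ \frac{Z_1}{Z_0}<\mu_0(A)\le\frac{Z_1}{Z_0}+\min_{x\in A}\mu_0(x).\ } \tag{3}$$

*The mass of $P_n/M_n$ outside $A\times\mathcal X_1$ tends to zero. Every set satisfying (3) occurs with positive probability. If $Z_1>Z_0$, the two sides exchange roles.*

*Proof.* The blockers are the source sets with $w(A)>Z_1$, and (3) expresses minimality. Values outside the trap eventually freeze, while $V^n\to-\infty$ on $\mathcal X_1$. Since $M_n\ge\min w$ for $n\ge1$, the discarded states lose their normalized mass. □

**Why states are lost.** While the source states in use outweigh the target, their values drift upward. A state that misses several updates falls behind and becomes less likely to be drawn. Its chances of being drawn can then have a finite sum. Losses stop only when removing any further state would halt the drift.

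**Anchoring does not prevent the loss.** SPIM subtracts $V(x_\dagger)$ from all target values after each round, starting from $V^0(x_\dagger)=0$. Suppose that $k>0$ and $\mu_1(x_\dagger)<1-Z_0/Z_1$. Then some trap omits $x_\dagger$ and contains all of $\mathcal X_0$. With positive probability the bank never leaves it, and on this event anchoring always subtracts zero.

### 3.3 Speed of Collapse

Let $k>0$ and $\rho=Z_0/Z_1>1$. Suppose that, for some $\chi\ge1$ and $m\ge2$,

$$\frac{k(x,y)k(x',y')}{k(x,y')k(x',y)}\le\chi,\qquad \frac1{\chi m}\le\mu_i(z)\le\frac{\chi}{m} \tag{4}$$

for all states. We consider initial tables with

$$\ell_0\le w\ \text{ on }\mathcal X_0,\qquad \ell_0\ge w\ \text{ on }\mathcal X_1. \tag{5}$$

This includes the exact solution $P_0=Z_1\pi^\star$.

**Theorem 3.4 (Quantitative collapse).** *Assume (4) and (5). Run $K$ rounds, and let $t=KN/m\ge2$ be the number of sweeps. Let $\nu_0^r,\nu_1^r$ be the marginals of $P_{2r}/M_{2r}$, and let $A_r=\{x\in\mathcal X_0:\ell_{2r}(x)\ge w(x)/2\}$. Then*

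$$\frac1K\sum_{r=1}^K\mathbb E\Big[\|\nu_0^r-\rho\,\mathbf 1_{A_r}\mu_0\|_1+\|\nu_1^r-\mu_1\|_1\Big]\le C(\chi,\rho)\,\frac{1+N/m}{\log\min(t,m)}. \tag{6}$$

*The same bound holds for the expected training residual $1-e^{-|V^{n+1}(z)-V^n(z)|}$, averaged over the particles $z$ of $B_1,\dots,B_{2K}$.*

*Conversely, let $P_0=Z_1\pi^\star$ and $B_0\sim\mu_0^{\otimes N}$. Then $P_n/M_n=\pi^\star$ for all $n\le2K$, with probability at least $1-2K\chi m\,e^{-N/(\chi^2m)}$.*

**What the bound means.** When the right side of (6) is small, the learned source law is close to $\mu_0$ conditioned on a set of mass about $1/\rho$. Its total variation error is therefore about $1-1/\rho$. Neither the target marginal nor the training residual reveals this. Over $K=m^2$ rounds, collapse occurs if $N=o(m\log m)$, while the bridge is preserved with probability tending to one if $N\ge4\chi^2m\log m$.

**Proofs.** Appendix A collects basic estimates. Appendices B, C and D prove Theorems 3.1, 3.2 and 3.4.

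## 4 Examples

### 4.1 Shifted Energies and Rewards

Let $k>0$, let both sides have $m$ states with $m$ even, and take $E_0=0$ and $E_1=\log2$. Both endpoint laws are uniform. Exactly $m/2+1$ source states survive, whatever the reference, running cost and bank size.

In two-endpoint reward fine-tuning, $w$ is the pretrained marginal times $e^{\lambda\cdot\mathrm{reward}}$. Start from $Z_0=Z_1$ and add a constant $a>0$ to the source reward. The desired bridge is unchanged, but the surviving source mass is $e^{-\lambda a}$, up to one atom.

### 4.2 Crossing a High Barrier

When the constants are equal, the drift of the plain update is useful.

**Proposition 4.1.** *Let $k>0$ and $Z_0=Z_1$, with no ties and $P_0\le\max w$. For $\epsilon>0$, the expected time until $\|\ell_n-w\|_\infty<\epsilon$ is at most $C(w,\epsilon)\,(1+\log^+(1/\min P_0))$.*

Take weights $(3/4,1/4)$ and $(1/3,2/3)$, with $k=1$ on the diagonal and $k=e^{-h}$ off it. Start from $V^0=0$ with all particles at one state. The plain update reaches any fixed accuracy in expected time $O(h)$ as $h\to\infty$. The centered update changes nothing until a particle takes an off-diagonal edge, which requires order $e^h/N$ steps. Centering thus gains invariance at a possible exponential cost in exploration.

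## 5 Conclusion

When alternating SOC is trained only on its own particles, the ratio of the normalizing constants determines how much of an endpoint survives. Equal constants or centered updates restore convergence.

These results concern tabulated values and exact local solves. They are consistent with the theorem for exact SPIM and with experiments that use true endpoint samples. We make no claim about neural networks, whose shared parameters can carry a constant to unvisited states. Localization on sparse graphs with ties or several particles remains open.

## A Definitions and Basic Estimates

### A.1 Conventions and cited results

Let $\mathbb P_n,\mathbb E_n$ denote conditioning on $B_0,\dots,B_n$. These banks determine $V^{n+1}$. Since $(V^n,B_n)$ is a Markov chain, statements made at time $n$ also hold at finite stopping times. In Appendices A–C, the positive constants $c,C$ depend only on $k,w,N,V^0$ and on any displayed argument.

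We use two classical results.

**Scaling** (Rothblum & Schneider, 1989). If a matrix with given row and column sums is positive exactly on the edges, then some $P_V$ has those sums, and this $P_V$ is unique. For the sums $\mu_0,\mu_1$ it is $\pi^\star$.

**Supply and demand** (Gale, 1957). Let $a\ge0$ be given on a one-sided set $A$ and $b\ge0$ on the other side. A nonnegative function on the edges at $A$, with sums equal to $a$ on $A$ and at most $b$ on the other side, exists if and only if $a(A')\le b(\partial A')$ for all $A'\subseteq A$.

### A.2 Deterministic estimates

Set $\varphi(u)=u-1-\log u\ge0$, $\ D_n=\sum_zw(z)V^n(z)-M_n$, and $\bar P=\max(\max w,\max P_0)$.

**Lemma A.1.**

*(a) $P_n\le\bar P$. Hence loads are bounded, $V^n(x)+V^n(y)\le C$ on edges, and $V^{n+1}\ge V^n-C$.*

*(b) $D_{n+1}-D_n=\sum_{z\text{ occupied}}w(z)\,\varphi\big(\ell_n(z)/w(z)\big)$.*

*(c) If $V\le V'+a$ on one side, for a constant $a$, then $\mathsf SV\ge\mathsf SV'-a$ on the other.*

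*(d) If $k>0$ has cross ratios at most $\chi$, then every table satisfies*

$$\chi^{-1}\le\frac{P_V(x,y)\,M_V}{\ell_V(x)\,\ell_V(y)}\le\chi .$$

*Proof.* An update at $z$ leaves each edge at $z$ with mass at most $w(z)$, which gives (a) by (1). It changes $V(z)$ by $\log(w(z)/\ell_n(z))$ and the total mass by $w(z)-\ell_n(z)$. Occupied states share no edge, so (b) follows. Part (c) is immediate from (1). For (d), compare $P_V(x,y)P_V(x',y')$ with $P_V(x,y')P_V(x',y)$ and sum over $x',y'$. □

**Lemma A.2.** *For each $\epsilon>0$ there is $\delta=\delta(\epsilon,w,\bar P)>0$ with the following property. Suppose that $1\le j\le2d$ and $D_{n+j}-D_n<\delta$. Then $P_{n+j}\ge P_n/2$, and $|\ell_n(z)-w(z)|<\epsilon$ for every $z$ occupied at one of the times $n,\dots,n+j-1$.*

*Proof.* By Lemma A.1(b), the ratio $\ell/w$ at each of these updates tends to one uniformly as $\delta\to0$. Over at most $2d$ steps, all edge masses and loads therefore change by factors tending to one. □

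### A.3 Progress or balance

**Lemma A.3.** *Let $\epsilon$ be small in terms of $w$. Let $W$ be the set of states joined to the first particle at time $n$ by paths of edges with $P_n\ge\epsilon$. Then one of the following holds:*

*(i) $\mathbb P_n(D_{n+d}-D_n\ge\delta)\ge(\epsilon/(2\max w))^d$;*

*(ii) $|\ell_n-w|<\epsilon$ on $W$, and $W$ is either a tie or all of $\mathcal X$.*

*Proof.* Suppose that $|\ell_n(z)-w(z)|\ge\epsilon$ for some $z\in W$. Choose a path of such edges to $z$, of length less than $d$. As long as $D$ has gained less than $\delta$, Lemma A.2 shows that the particle takes the next edge with probability at least $\epsilon/(2\max w)$. If it reaches $z$, the same lemma forces a total gain of $\delta$ after the update there. This gives (i).

Otherwise $|\ell_n-w|<\epsilon$ on $W$. In $\ell_n(W\cap\mathcal X_0)-\ell_n(W\cap\mathcal X_1)$ the internal edges cancel, and each remaining edge has mass below $\epsilon$. Thus $|w(W\cap\mathcal X_0)-w(W\cap\mathcal X_1)|<2d^2\epsilon$. There are finitely many subsets, so this difference is zero for small $\epsilon$. □

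## B Convergence

### B.1 Proof of Theorem 3.1

Write $\mu=\mu_i$ on $\mathcal X_i$. Set $Z=Z_0$ for the plain update and $\log Z=\sum_e\pi^\star(e)\log(P_0(e)/\pi^\star(e))$ for the centered update. Define

$$H_n=\sum_eZ\pi^\star(e)\,\varphi\!\left(\frac{P_n(e)}{Z\pi^\star(e)}\right)=M_n-Z\sum_z\mu(z)V^n(z)+\text{const}.$$

Both updates set the occupied loads to $\lambda_nw$. For the plain update, $\lambda_n=1$ and $H_n=-D_n+\text{const}$. For the centered update, $\lambda_n$ is the $w$-weighted geometric mean of $\ell_n/w$ over the occupied states, and $\sum\mu V^n$ is conserved. In both cases

$$H_n-H_{n+1}=\sum_{z\text{ occupied}}\lambda_nw(z)\,\varphi\!\left(\frac{\ell_n(z)}{\lambda_nw(z)}\right)\ge0 .$$

The edge masses therefore stay in a fixed compact subset of $(0,\infty)$. It follows that every edge is taken with probability at least $c$, and that

$$H_n-H_{n+1}\ge c\,\|V^{n+1}-V^n\|_\infty^2. \tag{7}$$

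By connectedness, every bank has an itinerary of a fixed length $L$ that occupies each state. If $N\ge2$, we can also require it to occupy each pair of states on the same side simultaneously. The bank follows this itinerary with probability at least $c$.

On this event put $\Delta=H_n-H_{n+L}$. By (7), every update along the itinerary has size $O(\sqrt\Delta)$. For the plain update this gives $\ell_n=Z\mu+O(\sqrt\Delta)$. For the centered update it shows that $\ell_n/w$ is constant on each side up to $O(\sqrt\Delta)$, so $\ell_n=M_n\mu+O(\sqrt\Delta)$.

Write $\log(P_n/(Z\pi^\star))(x,y)=f(x)+f(y)$ with $\sum\mu_0f=0$. In the centered case, conservation and the choice of $Z$ also give $\sum\mu_1f=0$. Compactness and connectedness give $\|f\|_\infty^2\le CH_n$. In both cases,

$$H_n\le C\sum_{x,y}(P_n-Z\pi^\star)(x,y)\,\big(f(x)+f(y)\big)=C\sum_z(\ell_n-Z\mu)(z)f(z)\le C\sqrt{\Delta H_n}.$$

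Thus $\Delta\ge cH_n$ on the event, and $\mathbb E_nH_{n+L}\le(1-c)H_n$. Markov's inequality and the Borel–Cantelli lemma give almost sure geometric convergence.

Finally, fix $j$. The last $2j$ steps before time $2n$ can be coupled with $N$ independent chains that use the conditionals of $\pi^\star$, with failure probability tending to zero as $n\to\infty$. At even times these chains are irreducible and aperiodic, with invariant law $\mu_0$. Letting $j\to\infty$ proves the claim for $B_{2n}$. Odd times are identical. □

### B.2 Proof of Proposition 4.1

We may take $\epsilon$ small. With no ties, alternative (ii) of Lemma A.3 implies $\|\ell_n-w\|_\infty<\epsilon$. Until this happens, every $d$ steps lower $H$ by at least $c(w,\epsilon)$ in expectation. Since $H\ge0$ and $H_0\le C(w)(1+\log^+(1/\min P_0))$, the bound follows. □

## C Localization

We work under the assumptions of Theorem 3.2. For a minimal blocker $A$, write $U=A\cup\partial A$ and $s=w(A)-w(\partial A)>0$. The trap $U$ is connected, since otherwise one of its components would give a smaller blocker. Every table satisfies $\ell(A)\le\ell(\partial A)$, so

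$$\max_U|\ell_n-w|\ge s/d. \tag{8}$$

We first divide time into blocks on which $D$ grows. We then show that a trap with no light edges can capture the bank, and that the chance to be captured recurs infinitely often.

### C.1 Leaving a tie

**Lemma C.1.** *Let $k>0$, and let $W$ be a tie with $\ell_n\ge e^{-R}$ on $W$. Let $\tau\ge n$ be the first time at which a particle lies outside $W$. With $\mathbb P_n$-probability at least $1/2$, we have $\tau<\infty$ and $\|V^j-V^n\|_\infty\le C(R)$ for $n\le j\le\tau$.*

*Proof.* Let $\mathsf S_W$ be the operator (1) with its sum restricted to $W$. By scaling, there is $\psi$ on $W$ with $\mathsf S_W\psi=\psi$. By Lemma A.1(a,d), the edges inside $W$ have masses in $[c(R),\bar P]$ at time $n$. After shifting $\psi$ by opposite constants on the two sides, we may therefore assume $|V^n-\psi|\le C(R)$ on $W$. Put

$$\Theta_j=\max\Big\{\max_{W\cap\mathcal X_0}(V^j-\psi),\ \max_{W\cap\mathcal X_1}(\psi-V^j)\Big\}.$$

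If $p(z)$ is the probability that a rollout from $z$ ends in $W$, then

$$\mathsf SV^j(z)=\mathsf S_WV^j(z)+\log p(z).$$

Apply Lemma A.1(c) to $\mathsf S_W$. Before $\tau$, a source step does not increase $\Theta$. A target step increases it by at most $-\log\min p(y)$, with the minimum taken over occupied states. The bank then stays in $W$ with probability at most $\min p(y)$. Hence $e^{\Theta_j}\mathbf 1_{\{j<\tau\}}$ is a supermartingale.

By the maximal inequality, $\Theta$ exceeds $\Theta_n+\log4$ before $\tau$ with probability at most $1/4$. The same holds with the sides exchanged. So with probability at least $1/2$, we have $|V^j-\psi|\le C(R)$ on $W$ for all $n\le j<\tau$. Loads on $W$ then remain bounded below, so the update producing $V^\tau$ is bounded too. Entries outside $W$ do not change up to time $\tau$.

Finally, while the table stays in a bounded set, each round leaves $W$ with probability bounded below. Thus $\tau<\infty$ almost surely on this event. □

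### C.2 Blocks of progress

For a trap $U$, let $\xi_n$ be the maximum of $e^{V^n(x')-V^n(x)}$ over $x\in A$ and over states $x'\notin U$ adjacent to $U$. Set $\xi_n=0$ if $U=\mathcal X$.

**Lemma C.2.** *For every $n$ there is an almost surely finite stopping time $n'>n$ such that:*

*(a) $\mathbb P_n(D_{n'}-D_n\ge c)\ge c$;*

*(b) $V^j\ge V^i-C$ whenever $n\le i\le j\le n'$;*

*(c) if $B_n$ lies in a trap $U$, the bank leaves $U$ by time $n'$ with $\mathbb P_n$-probability at most $C\xi_n$.*

*Proof.* A particle can leave $U$ only from a state $y\in\partial A$. Values outside $U$ are frozen until this happens. Once (b) is known, we therefore have the following comparison up to the first exit:

(∗) A particle at $y$ leaves $U$ with probability at most $C\xi_n$ times its probability of moving to any given neighbor $x\in A$.

Apply Lemma A.3 with a small $\epsilon$. In case (i), take $n'=n+d$. Then (a) holds, (b) follows from Lemma A.1(a), and (c) follows from (∗) and a union bound.

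In case (ii), inequality (8) excludes $W=\mathcal X$. So $W$ is a tie, and (H1) holds. Loads on $W$ are at least $\frac12\min w$. Let $C_1$ be the corresponding constant in Lemma C.1. Edges leaving $W$ have mass below $\epsilon$, so Lemma A.1(d) gives $\ell_n\le C_2\epsilon$ outside $W$. Neither $C_1$ nor $C_2$ depends on $\epsilon$, and we choose $\epsilon$ with $C_2\epsilon e^{2C_1}\le\frac12\min w$.

Let $\sigma$ be the first time $j\ge n$ at which a particle lies outside $W$ or $\|V^j-V^n\|_\infty>C_1$. It is finite by the last argument in Lemma C.1. Take $n'=\sigma+1$. Then (b) follows from Lemma A.1(a). By Lemma C.1, with probability at least $1/2$ a state with load at most half its weight is occupied at time $\sigma$. Lemma A.1(b) now gives (a).

For (c), note that $A$ outweighs the entire opposite side, so there is $x\in A\setminus W$. If there is also $x'\in W\setminus U$, then $\ell_n(x')\ge\ell_n(x)$. This gives $\xi_n\ge c$, and (c) is trivial. Otherwise $W\subseteq U$, so an exit can occur only at time $\sigma$ or $\sigma+1$. On $\{\sigma\ge j\}$, a move to $x$ at time $j$ forces $\sigma=j$. Hence (∗) gives

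$$\mathbb P_n(\sigma=j,\ \text{exit at time }j)\le C\xi_n\,\mathbb P_n(\sigma=j).$$

Sum over $j$, and apply (∗) once more at time $\sigma+1$. □

Concatenating these blocks from any time $n_0$ gives times $n_0<n_1<\cdots$. Since $D$ is nondecreasing, (a) shows that for each $\beta>0$ there is $\theta_\beta<1$ with

$$\mathbb E_{n_0}\,e^{-\beta(D_{n_i}-D_{n_0})}\le\theta_\beta^{\,i}. \tag{9}$$

In particular, almost surely $D_{n_i}\ge ci$ for all large $i$.

### C.3 A trap can capture the bank

**Lemma C.3.** *Suppose that $B_n$ lies in a trap $U$ and that $P_n\ge e^{-R}$ on all edges inside $U$. Then the bank never leaves $U$ with $\mathbb P_n$-probability at least $c(R)$.*

*Proof.* Fix $x\in A$. Minimality gives $w(A\setminus\{x\})\le w(\partial A)$, so $w(x)\ge s$. It also shows that the supplies $w-s\mathbf 1_x$ on $A$ and the demands $w$ on $\partial A$ satisfy the supply and demand condition, with equal totals. Let $\gamma$ be an edge function with exactly these sums. For $j\ge n$,

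$$\sum_Uw\,(V^j-V^n)-s\,(V^j-V^n)(x)=\sum_e\gamma(e)\log\frac{P_j(e)}{P_n(e)}\le C(R).$$

Until the first exit, only entries in $U$ change. Since total masses are bounded, we obtain

$$V^j(x)\ge V^n(x)+(D_j-D_n)/s-C(R),\qquad x\in A. \tag{10}$$

Alternating sums along paths in $U$ give $V^n(x)+V^n(y)\ge-C(R)$ for all $x\in A$ and $y\in\partial A$. Together with Lemma A.1(a), this yields $\xi_n\le C(R)$. Until the first exit, (10) therefore gives

$$\xi_j\le C(R)\,e^{-(D_j-D_n)/s}. \tag{11}$$

Now require the first particle to make $q$ tours of $U$, each of at most $2d$ steps, while the other particles follow fixed walks in $U$. Entries fall by at most $C$ per step, so this event has probability at least $c(R,q)$. By (8) and Lemma A.2, each tour increases $D$ by a fixed $\delta>0$.

Start the blocks at the end of these tours. By Lemma C.2(c), (11) and (9), the conditional probability of ever leaving $U$ is at most

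$$C(R)\,e^{-q\delta/s}\sum_{i\ge0}\theta_{1/s}^{\,i}.$$

This is at most $1/2$ for a suitable $q=q(R)$. □

### C.4 Light sets cannot raise the maximum

**Lemma C.4.** *There is $C_0>0$ with the following property. Let $h\ge\|V^0\|_\infty$, and let $F$ be the set of source states whose value has exceeded $h$ by time $n$. If $w(A')<w(\partial A')$ for every nonempty $A'\subseteq F$, then $V^n\le h+C_0$ on $\mathcal X_0$. The same holds with the sides exchanged.*

*Proof.* Assume that $F$ is nonempty. For a small $\eta>0$, there is an edge function with sums $w$ on $F$ and at most $(1-2\eta)w$ on $\mathcal X_1$. For $v:\mathcal X_1\to(-\infty,0]$, define

$$\Phi(v)=-\sum_{x\in F}w(x)\,\mathsf Sv(x)-(1-\eta)\sum_yw(y)v(y).$$

On each edge, $-\mathsf Sv(x)\ge v(y)-C$. Summing against the edge function gives $\Phi(v)\ge\eta\sum w|v|-C$. So $\Phi$ has a minimizer $v$, at which all partial derivatives are nonpositive:

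$$\sum_{x\in F}w(x)w(y)k(x,y)e^{\mathsf Sv(x)+v(y)}\le(1-\eta)w(y).$$

For a large constant $b$, define a table by

$$\Psi=\mathsf Sv+h+b\ \text{ on }F,\qquad\Psi=h\ \text{ on }\mathcal X_0\setminus F,\qquad\Psi=v-h-b\ \text{ on }\mathcal X_1 .$$

Then $\mathsf S\Psi=\Psi$ on $F$. On $\mathcal X_1$ we have $\ell_\Psi\le(1-\eta)w+Ce^{-b}\le w$, so $\mathsf S\Psi\ge\Psi$ there.

For large $b$, the inequalities $V^j\le\Psi$ on $\mathcal X_0$ and $V^j\ge\Psi$ on $\mathcal X_1$ hold at $j=0$. They persist up to time $n$: on $\mathcal X_0\setminus F$ by the definition of $F$, and elsewhere by Lemma A.1(c). Neither $v$ nor $b$ depends on $h$, and there are finitely many sets $F$. □

### C.5 Proof of Theorem 3.2

Let $\mathcal E$ be the event that the bank eventually stays in some trap. Call a time $n$ *$R$-good* if there is a one-sided set $A'$ such that:

- $A'$ is a minimal blocker, or $A'\cup\partial A'$ is a tie;
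- $B_n$ lies in $\partial A'$, and $P_n\ge e^{-R}$ on all edges at $A'$.

*At a good time, $\mathbb P_n(\mathcal E)\ge c(R)$.* For a minimal blocker this is Lemma C.3. For a tie, (H1) holds and $\partial A'$ is an entire side. By Lemma C.1, with probability at least $1/2$ a state $x\notin A'\cup\partial A'$ becomes occupied at a time $\tau$ with $\|V^\tau-V^n\|_\infty\le C(R)$. At time $\tau+1$ the load of $x$ is $w(x)$, and the bank lies in $\partial A'$. By Lemma A.1(a,d), all edges at $A'\cup\{x\}$ then have mass at least $c(R)$. This set is a blocker, so Lemma C.3 applies to a minimal blocker inside it.

*For a deterministic $R$, good times occur infinitely often.* Let $h_j=\|V^0\|_\infty+jC_0$, and let $\sigma_j$ be the first time at which $\max V^n>h_j$. Start the blocks at time $0$. Since $D_n\le(Z_0+Z_1)\max V^n$, inequality (9) shows that almost surely $\sigma_j$ lies within the first $Cj$ blocks for all large $j$. Hence there is a deterministic $L$ such that, for infinitely many $j$, the interval $[\sigma_j,\sigma_{j+1}]$ is covered by $L$ blocks.

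Fix such a $j$, and apply Lemma C.4 at time $\sigma_{j+1}$ with $h=h_j$. It gives a nonempty one-sided set $A'$ with $w(A')\ge w(\partial A')$, all of whose states have exceeded $h_j$. If $A'$ contains a blocker, replace it by a minimal one. Otherwise $w(A')=w(\partial A')$. In that case $A'\cup\partial A'\ne\mathcal X$, because supply and demand would otherwise give a matrix with sums $w$, excluding all blockers. So $A'\cup\partial A'$ is a tie.

Let $n\in[\sigma_j,\sigma_{j+1}]$ be the time at which the last state of $A'$ first exceeds $h_j$. That state was occupied at time $n-1$, so $B_n$ lies in $\partial A'$ under either (H1) or (H2). By Lemma C.2(b), $V^n\ge h_j-CL$ on $A'$. Each value on $\partial A'$ is either initial or was computed from a table with maximum at most $h_{j+1}$. Hence $V^n\ge-h_{j+1}-C$ on $\partial A'$. Adding these two bounds shows that $n$ is $R$-good, with $R$ independent of $j$.

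*Conclusion.* Lévy's zero–one law gives $\mathbb P_n(\mathcal E)\to\mathbf 1_{\mathcal E}$, so $\mathbb P(\mathcal E)=1$. Since $D_n\to\infty$, inequality (10) gives $V^n\to+\infty$ on $A$. Lemma A.1(a) then gives $V^n\to-\infty$ on $\partial A$. In particular, every state of the trap is occupied infinitely often.

The bank can reach any given trap along a finite itinerary of positive probability. Lemma C.3 then applies with some finite $R$. This proves the remaining assertions. □

## D Speed of Collapse

Here constants depend only on $\chi$ and $\rho$. Multiplying $w$ and all $P_n$ by a common factor, we may assume $Z_1=1$. Put $\Lambda=\min(t,m)$. The quantities to be estimated are bounded, so we may assume that $\Lambda$ is large.

### D.1 Monotone loads

Under (5), a source step only increases edge masses and a target step only decreases them. Thus (5) persists, and $1\le M_n\le\rho$. Define

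$$u_n(x)=\frac{\ell_n(x)}{w(x)}\in(0,1]\quad(x\in\mathcal X_0),\qquad G_n=\frac1{\chi\rho}\sum_{i<n,\ i\text{ odd}}(M_i-M_{i+1}).$$

The increments of $G$ lie in $[0,1]$. By Lemma A.1(d), a target step that removes total mass $g$ removes at least a fraction $g/(\chi\rho)$ of every source load. Therefore

$$u_j(x)\le e^{-(G_j-G_i)}\quad\text{if $x$ is unoccupied at times }i,\dots,j-1. \tag{12}$$

By the same lemma, for $n\ge1$ each particle of $B_n$ lands at $z$ with $\mathbb P_{n-1}$-probability in

$$\big[\ell_n(z)/(\chi\rho),\ \chi\,\ell_n(z)\big]. \tag{13}$$

### D.2 The drift is sublinear

**Lemma D.1.** $\mathbb EG_{2K}\le Ct/\log\Lambda$.

*Proof.* Let $L=\log(2\rho)$ and $\tau_0=0$. Let $\tau_j$ be the first time at which $G\ge G_{\tau_{j-1}}+L$, and put $J=\max\{j:\tau_j\le2K\}$. Then $G_{2K}\le(J+1)(L+1)$.

For $1\le j\le J$, let $S_j$ be the set of source states occupied during $[\tau_{j-1},\tau_j)$. By (12),

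$$1\le M_{\tau_j}\le\rho\,\mu_0(S_j)+\rho e^{-L},\qquad\text{so}\qquad\mu_0(S_j)\ge\frac1{2\rho}.$$

Let $Y_j$ be the $\mu_0$-mass of the states of $S_j$ that are not occupied during $[\tau_j,2K]$. These sets of states are disjoint, so $\sum_{j\le J}Y_j\le1$.

Put $\eta=\chi/m$, and reveal the source particles one at a time from time $\tau_j$ on. Suppose that a draw at time $i$ reduces the mass of the not yet revisited part of $S_j$ from $Y>0$ to $Y'$. Since $Y-Y'\le\eta$,

$$\log\frac{Y+\eta}{Y'+\eta}\le\frac{Y-Y'}{Y'+\eta}\le\frac{Y-Y'}{Y}.$$

The event $\{\tau_j\le i\}$, the set $S_j$ and the table $V^i$ are determined before this draw. By (12) and (13), the right side has conditional mean at most $\chi\rho\eta\,e^{-(G_i-G_{\tau_j})}$. For fixed $i$, these exponentials sum over $j$ to at most $2$. There are $NK$ draws, so

$$\mathbb E\sum_{j=1}^J\log\frac{\mu_0(S_j)+\eta}{Y_j+\eta}\le2\chi\rho\eta NK=2\chi^2\rho\,t .$$

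The sum is nonnegative. By Jensen's inequality it is also at least $-J\log\big(2\rho(1/J+\eta)\big)$. When $J\ge\sqrt\Lambda$ and $\Lambda$ is large, this is at least $\frac14J\log\Lambda$. Hence $\mathbb EJ\le\sqrt\Lambda+Ct/\log\Lambda\le C't/\log\Lambda$. □

### D.3 Proof of Theorem 3.4

Let $\beta=\min(1,N/m)$ and $Q_n=\sum_x\mu_0(x)u_n(x)(1-u_n(x))$. By (4), (13) and independence, a target state is occupied at an odd time with conditional probability at least $c\beta$. A source state $x$ is occupied at an even time $n\ge2$ with conditional probability at least $c\beta u_n(x)$. Thus

$$\mathbb E(M_{2r-1}-M_{2r})\ge c\beta\,\mathbb E(M_{2r-1}-1),\qquad\mathbb E(M_{2r+1}-M_{2r})\ge c\beta\,\mathbb EQ_{2r}.$$

Over $r=1,\dots,K$, the total mass removed is $\chi\rho G_{2K}$. The total mass added exceeds this by at most $\rho$. Lemma D.1 therefore gives

$$\frac1K\sum_{r=1}^K\mathbb E\big[Q_{2r}+M_{2r-1}-1\big]\le\frac{Ct}{\beta K\log\Lambda}=C\,\frac{\max(1,N/m)}{\log\Lambda}. \tag{14}$$

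We have $M_{2r}\le M_{2r-1}$, and $|u-\mathbf 1_{\{u\ge1/2\}}|\le2u(1-u)$ on $[0,1]$. Hence

$$\|\nu_0^r-\rho\,\mathbf 1_{A_r}\mu_0\|_1\le(M_{2r}-1)+2\rho Q_{2r},\qquad\|\nu_1^r-\mu_1\|_1\le2(M_{2r}-1).$$

Together with (14), this proves (6).

The residual equals $1-u_n(x)$ at a source state and $1-w(y)/\ell_n(y)$ at a target state. By (13), its conditional mean is at most $\chi\rho Q_n$ or $\chi(M_n-1)$, respectively. So (14) bounds it as well.

For the converse, suppose that $P_n$ is proportional to $\pi^\star$. Each particle then lands at any given state of the current side with probability at least $1/(\chi^2m)$. That side has at most $\chi m$ states, so all are occupied except with probability at most $\chi m\,e^{-N/(\chi^2m)}$. When all are occupied, the step multiplies $P_n$ by a constant. A union bound over $2K$ steps completes the proof. □
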